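# Sequential quantum mixing in $N^{1/8}/\sqrt\delta$ walk steps, and the optimal cost of an independent sample

Claude

*Autonomous unpublished manuscript*

We study the number of quantum walk steps needed to draw classical samples from the stationary distribution of an irreducible, time-reversible Markov chain with $N$ states and spectral gap $\delta$. For slowly evolving sequences of chains, Dunjko and Briegel achieved $N^{1/4}/\sqrt\delta$ steps per chain. We attain this cost for a single chain, from any initial state. For slowly evolving sequences we reduce it, at constant accuracy, to $N^{1/8}/\sqrt\delta$ for every chain after the first. We show that the underlying task, turning one stationary sample into two nearly independent ones, has worst-case black-box complexity $\min\{1/\delta,\,N^{1/8}/\sqrt\delta\}$ at constant accuracy. The lower bound holds even if the given sample is coherent. Our bounds count oracle calls only, assume known lower bounds on the gap and on the smallest stationary probability, and neglect factors polylogarithmic in these quantities and in $N$.

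## I. INTRODUCTION

A time-reversible Markov chain with spectral gap $\delta$ yields an independent sample from its stationary distribution $\pi$ about every $1/\delta$ steps. The Szegedy walk [1] recognizes the coherent encoding $|\pi\rangle=\sum_x\sqrt{\pi_x}|x\rangle$ in about $1/\sqrt\delta$ steps, which suggested that mixing might be quadratically faster on a quantum computer [2]. The general method, however, pays an additional factor $\sqrt N$.

Dunjko and Briegel [3] reduced this factor to $N^{1/4}$ for a slowly evolving sequence of chains, each of which must be sampled. The core of their protocol turns old samples into new, independent ones. This leaves two questions. Is the sequence needed to reach $N^{1/4}$? And what does a new sample really cost?

We answer both for classical output, counting calls to the walk oracle and neglecting logarithmic factors.

* A single chain can be sampled from any initial state at cost $N^{1/4}/\sqrt\delta$ (Theorem 1).
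* At constant accuracy, one stationary sample can be turned into two independent ones at cost $N^{1/8}/\sqrt\delta$. Every chain after the first in a slowly evolving sequence can be sampled at this cost (Theorem 2).
* For every fixed $k$, a black-box algorithm that turns $k$ copies of $|\pi\rangle$ into $k+1$ independent samples has worst-case cost at least $\min\{1/\delta,N^{1/8}/\sqrt\delta\}$ (Theorem 3).

Thus the worst-case quantum advantage for producing an independent sample begins at $\delta\approx N^{-1/4}$. The protocol of [3] gives an advantage only below $N^{-1/2}$.

The main idea is a dichotomy. We simulate the classical walk by long quantum jumps. If few jumps suffice, we have a sample. If many are needed, the visited states are far apart in an electrical sense, and together they form a good starting point for preparing $|\pi\rangle$.

Section II reviews earlier work and Section III introduces our tools. Section IV gives the protocol, Section V the lower bound, and Section VI a discussion. The longer proofs of lemmas are in the Appendix.

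## II. RELATED WORK

Quantum simulated annealing [4, 5] carries one coherent encoding along a sequence and measures it only at the end. For the task of sampling every chain, Orsucci, Briegel and Dunjko [6] sharpened the bound of [3] to $\min\{f,\sqrt N/f\}/\sqrt\delta$, where
$$f=f(\pi)=\sum_x\sqrt{\pi_x}.$$
They also proved that $N^{1/4}$ reflections are necessary if the chain is used only to reflect about $|\pi\rangle$. We use the chain in other ways, and in effect replace the first $f$ by $f^{1/3}$.

For a single chain, $|\pi\rangle$ can be prepared in the square root of a hitting time [7], which can be as large as $\sqrt{N/\delta}$. For the simple random walk on a graph with $E$ edges, Apers [8] reached $(E/\delta)^{1/3}$ by first growing a seed set, and identified the construction of seed sets as the obstacle for general chains. We borrow the idea of seed sets from that work.

Our jumps are variants of the electric flow sampling ("elfs") process of Apers and Piddock [9], which builds on [10, 11]. The case $\lambda=\gamma$ of our Lemma 1 is essentially theirs. They bounded the length of the process on special graphs, including trees and expanders. Apers, Roland and Zhang [12] showed how to compose many such jumps at an amortized cost, using transducers. Lemma 2 is a version of their result for killed walks, with several time scales and logarithmic dependence on the precision. The main new ingredients of our algorithms are Lemmas 4 and 5, which hold for all reversible chains.

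The lower bound adapts Zhandry's recording method [13], in a form for biased bits as in [14]. Random graphs with a hidden partition were used earlier, with the polynomial method, in lower bounds for expansion testing [15, 16].

## III. PRELIMINARIES

Let $P(x,y)$ be the transition probabilities of an irreducible reversible chain on $\{1,\dots,N\}$, and let $L=I-P$. We are given a lower bound $\delta\le1$ on the nonzero eigenvalues of $L$ and a lower bound $\pi_*$ on $\min_x\pi_x$. Distances between distributions are in total variation. The notation $\tilde O$ hides factors polylogarithmic in $N$, $1/\delta$, $1/\pi_*$ and the inverse accuracy.

### A. The walk oracle

As in [3], the chain is given by an arbitrary unitary satisfying
$$U_P|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{P(x,y)}\,|y\rangle .$$
The *cost* of an algorithm is its number of controlled calls to $U_P$ and $U_P^\dagger$. A Szegedy walk step has cost $O(1)$, and so does a block-encoding of
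$$\nabla v=2^{-1/2}(I-\mathrm{SWAP})\,U_P(v\otimes|0\rangle).$$
By detailed balance, $\mathcal L=\nabla^\dagger\nabla$ has entries $\sqrt{\pi_x/\pi_y}\,L(x,y)$. Its kernel is spanned by $|\pi\rangle$.

We use three standard facts. In the first two, $A$ has a block-encoding with cost and normalization $O(1)$.

* **(S1)** If the nonzero singular values of $A$ are at least $a$, then reflecting about its range or kernel costs $\tilde O(1/a)$ [17]. In particular, reflecting about $|\pi\rangle$ or measuring $|\pi\rangle\langle\pi|$ costs $\tilde O(1/\sqrt\delta)$.
* **(S2)** If $\|A^{-1}\|\le n$ and $b$ is a known vector, a state proportional to $A^{-1}b$ can be prepared at cost $\tilde O(n)$ [18].
* **(S3)** Suppose a unitary of cost $\tilde O(1/\sqrt\delta)$ prepares $\psi$. Amplitude amplification [19], followed by a measurement of $|\pi\rangle\langle\pi|$, either yields $|\pi\rangle$ or reports failure, at cost $\tilde O(1/(\omega_0\sqrt\delta))$. It succeeds whenever $|\langle\pi|\psi\rangle|\ge\omega_0$.

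These costs are polylogarithmic in the inverse error. We take the errors to be sufficiently small inverse polynomials in all parameters, and treat the subroutines as exact. The uniform superposition has overlap $f/\sqrt N\geq1/\sqrt N$ with $|\pi\rangle$.

### B. Green functions

Let $\gamma\in(\delta/2,\delta]$ be a power of two, $\Sigma=\{\gamma,2\gamma,4\gamma,\dots,1\}$ and $J=|\Sigma|$. For $\lambda\in\Sigma$ put
$$\Gamma_\lambda=(\lambda+\mathcal L)^{-1},\qquad g_\lambda(x,y)=\frac{\Gamma_\lambda(x,y)}{\sqrt{\pi_x\pi_y}}=\frac{(\lambda+L)^{-1}(x,y)}{\pi_y}.$$
We omit the subscript when $\lambda=\gamma$. The function $g_\lambda$ is symmetric. Moreover, $y\mapsto\lambda g_\lambda(x,y)\pi_y$ is the law of the walk from $x$ after a geometric number of steps with mean $1/\lambda$.

The stochastic matrix $R(x,y)=\gamma g(x,y)\pi_y$ preserves $\pi$, and its other eigenvalues lie in $[0,1/2]$. Hence, for every $x$,
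$$R^\ell(x,\cdot)\text{ is }\epsilon\text{-close to }\pi\quad\text{for }\ \ell=\lceil\log_2(1/(\epsilon\pi_*))\rceil. \tag{1}$$

Define the resistance and the correlation by
$$r(x)=\gamma g(x,x)\in[1,1/\pi_*],\qquad \rho(x,y)=\frac{g(x,y)}{\sqrt{g(x,x)g(y,y)}}.$$
A *level* is a nonempty set $\{x:2^i\le r(x)<2^{i+1}\}$. There are at most $m=1+\log_2(1/\pi_*)$ levels. They appear only in the analysis.

### C. Moves

Let $\mathcal R=\mathbb C\oplus\mathbb C^{N\times N}\oplus\mathbb C^N\oplus\mathbb C^N$. We call the summands *hold*, *edge*, *vertex* and *stop*. For a nonnegative unit vector $\phi$ and $\lambda,\kappa\in\Sigma$, define $C=C_{\phi,\lambda,\kappa}:\mathbb C^N\to\mathcal R$ by
$$Cv=\Big(-\sqrt\kappa\,\langle\phi|v\rangle,\ \ \nabla v,\ \ \sqrt{\lambda-\gamma/2}\;v,\ \ \sqrt{\gamma/2}\;v\Big).$$
Then $C^\dagger C=\kappa|\phi\rangle\langle\phi|+\lambda+\mathcal L$. If $\Pi_C$ projects onto the range of $C$, the Sherman–Morrison formula gives
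$$(I-2\Pi_C)|\mathrm{hold}\rangle=|\mathrm{hold}\rangle+\frac{2\sqrt\kappa}{1+u}\,C\,\Gamma_\lambda\phi,\qquad u=\kappa\langle\phi|\Gamma_\lambda|\phi\rangle. \tag{2}$$
Since $\langle\phi|\mathcal L|\phi\rangle\le1$, we have $1/2\le\langle\phi|\Gamma_\lambda|\phi\rangle\le1/\gamma$. So some $\kappa\in\Sigma$ gives $u\in[1/2,1]$. We call such a $\kappa$ *matched*.

A *$(\lambda,\kappa)$-move from $x$* measures the state (2) with $\phi=|x\rangle$. On the hold outcome the position remains $x$. On the edge outcome $(y,z)$ or the vertex outcome $y$, it becomes $y$. On the stop outcome $y$, the process *stops at $y$*, and its position becomes an absorbing symbol $\partial$ at which all functions vanish. A move is *effective* if the outcome is not hold. It is *global* if $\lambda=\gamma$.

**Lemma 1.** *A move from $x$ is effective with probability $\sigma=4u/(1+u)^2$, which is at least $8/9$ if $\kappa$ is matched. For every $z$, the new position $X'$ satisfies*
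$$g(x,z)-\mathbb E\,g(X',z)=\sigma\,\frac{g_\lambda(x,z)^2}{2g_\lambda(x,x)}=\frac{\Pr[\text{stop at }z]}{\gamma\pi_z}.$$

Summing this identity along any sequence of moves from $x$ gives
$$\Pr[\text{the sequence stops at }z]\le R(x,z). \tag{3}$$
So a sequence that almost always stops produces an almost correct sample from $R(x,\cdot)$.

### D. Performing many moves at once

Implemented separately by (S1), each global move costs about $1/\sqrt\gamma$. Together they are cheaper.

**Lemma 2.** *Fix an initial state, a schedule $(\lambda_t,\kappa_t)_{t\le T}$ and $\beta\ge1$. Put $\beta_t=\beta$ for global moves and $\beta_t=\lambda_t^{-1/2}$ for the others. The entire sequence of outcomes can be sampled at cost $\tilde O(n)$, where*
$$n=\beta+\frac1{\gamma\beta}+\sum_{t\le T}\beta_t .$$

In particular, $K\le1/\gamma$ global moves cost $\tilde O(\sqrt{K/\gamma})$, by taking $\beta=1/\sqrt{K\gamma}$.

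### E. Unsearching from a seed vector

Define the *quality* of a nonnegative vector $\phi$ by $\omega(0)=0$ and otherwise
$$\omega(\phi)=\frac{\langle\pi|\phi\rangle}{\sqrt{\gamma\langle\phi|\Gamma|\phi\rangle}}.$$
It can be much larger than the normalized overlap of $\phi$ with $|\pi\rangle$.

**Lemma 3.** *Given a classical description of $\phi$, a procedure of cost $\tilde O(1/(\omega_0\sqrt\delta))$ either yields $|\pi\rangle$ or reports failure. It succeeds whenever $\omega(\phi)\ge\omega_0$.*

*Proof.* Normalize $\phi$ and take $\lambda=\gamma$. The singular values of $C$ are at least $\sqrt\gamma$, so (S1) prepares (2) at cost $\tilde O(1/\sqrt\delta)$. Since $\Gamma|\pi\rangle=|\pi\rangle/\gamma$, the overlap of (2) with the copy of $|\pi\rangle$ in the stop summand is $\omega(\phi)\sqrt{2u}/(1+u)$. For matched $\kappa$ this is at least $2\omega(\phi)/3$. Apply (S3) for every $\kappa\in\Sigma$. ∎

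## IV. THE PROTOCOL

At time-step $t$ we receive the oracle of a chain $P_t$, with lower bounds on its gap $\delta_t$ and on its stationary probabilities. The sequence is *slowly evolving* if $|\langle\pi(t)|\pi(t+1)\rangle|^2\ge\eta$ for all $t$, where $\eta>0$ is a known constant. We first treat a chain for which no samples are available.

### A. The first chain

**Lemma 4.** *Perform global moves with independent uniform $\kappa\in\Sigma$. From any initial state, the expected number of moves until the process stops is at most $11J\sqrt{mN}$.*

**Theorem 1.** *For any chain as in Section III, and from any initial state, a sample $\epsilon$-close to $\pi$ can be produced at expected cost $\tilde O(N^{1/4}/\sqrt\delta)$.*

*Proof.* By Lemma 4, each block of $\lceil22J\sqrt{mN}\rceil$ moves stops with probability at least $1/2$, wherever it starts. So $T=\tilde O(\sqrt N)$ moves stop except with probability $\epsilon/\ell$. By (3), they sample $R(x,\cdot)$ to within $\epsilon/\ell$.

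If $T\le1/\gamma$, they cost $\tilde O(\sqrt{T/\gamma})$ by Lemma 2. Otherwise we sample $R(x,\cdot)$ classically, at expected cost $1/\gamma\le\sqrt{T/\gamma}$. Repeat $\ell$ times, apply (1), and rescale $\epsilon$. ∎

### B. From old samples to new ones

We now cut the process off much earlier. Between global moves we insert cheap moves at larger $\lambda$, which limit the time spent at states of high resistance.

Fix $1\le K\le1/\gamma$, and put $q=\sqrt{K\gamma}/8$ and $T=\lceil K/q\rceil$, so that $K\le qT\le2K$. A *round* has $T$ slots, filled independently as follows:

* with probability $q$, the slot contains a global move;
* for each $\lambda\in\Sigma\setminus\{\gamma\}$, with probability $\sqrt\lambda/8$ it contains a move at scale $\lambda$;
* otherwise it is empty.

Every $\kappa$ is independent and uniform in $\Sigma$. We draw the schedule in advance. By Lemma 2 with $\beta=1/q$, a round has expected cost $\tilde O(\sqrt{K/\gamma})$.

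Let $X_j$ be the position before slot $j$. The *seed vector* of the round is
$$\phi=\sum_{j:\ \text{slot }j\text{ has an effective global move}}\sqrt{\kappa_j}\,|X_j\rangle .$$
It can be computed from the outcomes. Put $\hat f(x)=\sum_zR(x,z)\pi_z^{-1/2}$, and note that $\sum_x\pi_x\hat f(x)=f$. The following lemma is the dichotomy described in the Introduction.

**Lemma 5.** *For a round started at $x$, and any $a,\omega_0>0$,*
$$\Pr[\text{no stop, and }\omega(\phi)<\omega_0]\le e^{-K/(16J)}+a+O\!\Big(J^{9/2}\sqrt{m/a}\ \frac{\omega_0\hat f(x)}{K}\Big).$$

Set $\omega_0=K^{-1/2}$. A *trial* consists of $\ell$ rounds, each starting where the previous one stopped. It is *complete* if all rounds stop. Otherwise it is abandoned at the first round that does not stop. In that case it is *fruitful* if the seed vector of this round has quality at least $\omega_0$, and *wasted* if not.

Suppose $f\le N^{3/8}$ and the trial starts from $x\sim\pi$. By (3), the starting law of every round is dominated by $\pi$. Lemma 5 with $a=\epsilon^2/(3\ell)$ therefore gives
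$$\Pr_{x\sim\pi}[\text{wasted}]\le\epsilon^2\qquad\text{for a suitable }K=\tilde O(N^{1/4}/\epsilon^2), \tag{4}$$
where $K$ depends only on known parameters. We fix this $K$.

The subroutine $\mathit{Refresh}(x,\epsilon)$ is as follows. If $K>1/\gamma$, it samples $R^\ell(x,\cdot)$ classically. Otherwise it has three stages.

1. Apply (S3) to the uniform superposition, with threshold $N^{-1/8}$. On success, measure $|\pi\rangle$ and return the outcome.
2. Run $M=\Theta(\epsilon^{-1}\log(N/\epsilon))$ independent trials from $x$. For each incomplete trial, apply Lemma 3 to its last seed vector. On any success, measure $|\pi\rangle$ and return the outcome.
3. If more than $3\epsilon M$ trials were incomplete, return "unsuccessful". Otherwise run one more trial and return its final state, or $x$ if it is incomplete.

In all cases the expected cost is $\tilde O(M\sqrt{K/\delta})=\tilde O(\epsilon^{-2}N^{1/8}/\sqrt\delta)$.

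**The protocol**

Let $c=\lceil8\eta^{-1}\ln N\rceil$. At each time-step generate $c+1$ samples by independent runs of the rule below. Output one, and store the other $c$ for the next time-step.

1. If $t=1$, use Theorem 1.
2. If $t>1$, call $\mathit{Refresh}(x,\epsilon/(5c))$ for the chain $P_t$ on the stored states $x$ in turn, until a state is returned. If all calls are unsuccessful, prepare $|\pi(t)\rangle$ from the uniform superposition at cost $\tilde O(\sqrt{N/\delta_t})$, and measure it.

### C. Protocol analysis

**Theorem 2.** *(a) For any chain as in Section III, given one state $x\sim\pi$, one can output $y$ such that $(x,y)$ is $\epsilon$-close to $\pi\otimes\pi$, at expected cost $\tilde O(\epsilon^{-2}N^{1/8}/\sqrt\delta)$.*

*(b) For a slowly evolving sequence and $\epsilon\le\eta/8$, the output of the protocol at time $t$ is $\epsilon$-close to $\pi(t)$, conditionally on all earlier outputs. The expected cost of each time-step $t\ge2$ is $\tilde O(\epsilon^{-2}N^{1/8}/\sqrt{\delta_t})$.*

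*Proof.* We first establish two properties of $\mathit{Refresh}(x,\epsilon)$.

*Soundness: for every $x$, if "unsuccessful" is replaced by an exact sample from $\pi$, the output is $5\epsilon$-close to $\pi$.* Stages 1 and 2 return exact samples. Let $p$ be the probability that a trial from $x$ is incomplete. If $p>4\epsilon$, the Chernoff bound shows that the test in stage 3 is passed with probability at most $\epsilon/N$. If $p\le4\epsilon$, the additional trial is $4\epsilon$-close to $R^\ell(x,\cdot)$ by (3), and (1) applies.

*Success: there is a set $G$ with $\pi(G)\ge1-\epsilon$ on which "unsuccessful" has probability at most $\epsilon/N$.* This is immediate if $K>1/\gamma$. If $f\ge N^{3/8}$, stage 1 succeeds for every $x$. Otherwise, let $G$ be the set of states from which a trial is wasted with probability at most $\epsilon$. By (4), $\pi(G)\ge1-\epsilon$. Fix $x\in G$. If a trial is fruitful with probability at least $\epsilon$, stage 2 succeeds except with probability $\epsilon/N$. If not, then $p\le2\epsilon$, and the test in stage 3 is passed except with probability $\epsilon/N$.

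Part (a) follows by returning $x$ on "unsuccessful" and rescaling $\epsilon$.

For (b), apply soundness to each of the $c$ calls. Whatever the stored states are, every generated sample is $\epsilon$-close to $\pi(t)$. So errors do not accumulate along the sequence.

To bound the cost, let $G$ be the set above for $P_t$. By the Cauchy–Schwarz inequality,
$$\sqrt\eta\le\sum_x\sqrt{\pi_x(t-1)\pi_x(t)}\le\sqrt{\pi(t-1)(G)}+\sqrt{\eta/4}.$$
Hence $\pi(t-1)(G)\ge\eta/4$. Given the history before time $t-1$, the states stored at time $t-1$ are independent, and each lies in $G$ with probability at least $\eta/8$. All of them miss $G$ with probability at most $1/N$. The expensive preparation thus occurs with probability $O(1/N)$, and its expected cost is negligible. ∎

## V. OPTIMALITY

**Theorem 3.** *Fix $k\ge1$. Let $N$ be sufficiently large and $0<\delta\le\log^{-4}N$. Suppose an algorithm receives $|\pi\rangle^{\otimes k}$ and outputs $k+1$ states whose joint law is $1/2$-close to $\pi^{\otimes(k+1)}$. Suppose it does so for every oracle $U_P$ of every reversible $N$-state chain with gap at least $\delta$ and $\min_x\pi_x\ge N^{-4}$. Then its worst-case cost is*
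$$\Omega\big(\min\{1/\delta,\ N^{1/8}/\sqrt\delta\}\,/\log^3N\big).$$

Classical mixing and Theorem 2(a), truncated at a constant multiple of its expected cost, match this bound up to logarithmic factors. In this section constants may depend on $k$.

### A. The hard chains

The hard chain consists of a few weakly connected random graphs, hidden among decoy states of negligible stationary mass. With $d_0$ a large constant, put
$$b=10(k+2)^2,\quad d=d_0\log N,\quad \alpha=N^{-1/4},\quad \nu=\max\{\alpha,4d^2\delta\},\quad \theta=2\sqrt{\delta/\nu}\le1/d .$$

A fixed state $s$ has colour $\chi_s=1$. Every other state independently receives colour $0$ with probability $1-\alpha$, and each of the colours $1,\dots,b$ with probability $\alpha/b$. Call this law $\mu$. The states of colour $0$ are the *decoys*, and the others form the *core*.

Define a transition matrix on colours by $\Theta(0,0)=1$ and $\Theta(i,j)=(1-\nu)1_{i=j}+\nu/b$ for $i,j\ge1$. The kernel $W(i,j)=\Theta(i,j)/\mu_j$ is symmetric. Given the colours, draw independent edge indicators $A_{xy}=A_{yx}$, for $x\neq y$, with means
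$$p_{xy}=dW(\chi_x,\chi_y)/N\le\bar p:=db\,N^{-3/4}.$$
Let
$$B_x=\sum_{y\ne x}A_{xy}|y\rangle+\sqrt\nu\,1_{\chi_x=0}|s\rangle+1_{x=s}\sqrt{\nu N^{-3}}\sum_y1_{\chi_y=0}|y\rangle, \tag{5}$$
$$H=\sum_x|x\rangle\langle x|\otimes\big(B_x\langle0|-|0\rangle B_x^\dagger\big).$$
The oracle $U_P$ is $e^{\theta H}$, followed by the exchange of $|0\rangle$ and $|x\rangle$ in the second register. It defines a chain with
$$P(x,y)=\theta^2\sigma_x\langle y|B_x\rangle^2\quad(y\ne x),\qquad \sigma_x=\Big(\frac{\sin(\theta\|B_x\|)}{\theta\|B_x\|}\Big)^2 .$$

**Lemma 6.** *With probability $1-o(1)$, the following all hold. The chain is reversible, its gap is at least $\delta$, and $\min_x\pi_x\ge N^{-4}$. Every nonzero colour has $(1+o(1))\alpha N/b$ states. Finally, $\pi_x=(1+o(1))/(\alpha N)$ on the core and $\pi_x\le N^{-3}$ on the decoys.*

Let $\mathsf E$ be the event that the colours of the $k+1$ outputs are distinct elements of $\{2,\dots,b\}$. On the chains of Lemma 6, independent samples satisfy $\mathsf E$ with probability at least $0.9$. A correct algorithm therefore has $\Pr[\mathsf E]\ge0.4-o(1)$.

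### B. Recording the queries in a forest

We purify the random instance. The colours are held in $L^2(\mu^{\otimes(N-1)})$, initially in the constant function $1$. Each pair $e=xy$ has a qubit, initially $|0\rangle$, and $A_e$ acts as the projector onto $\sqrt{p_e}|0\rangle+\sqrt{1-p_e}|1\rangle$. These operators commute with each other and with the colours, and have the required joint law. So the experiment is unchanged. We write $|D\rangle$ for the state in which exactly the qubits in the edge set $D$ equal $1$.

We compare this with an ideal experiment that has no colours. Its environment has an orthonormal basis of *marked forests* $F=(D,\mathcal M)$. Here $D$ is a forest on all $N$ states, and $\mathcal M$ is a set of exactly $k$ components not containing $s$. Isolated vertices count as components. A vertex is *fresh* if it is isolated, unmarked and different from $s$. Joining a fresh $y$ to $x$, and keeping the marks, gives a marked forest $F+xy$. Define
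$$\hat B_x|F\rangle=\sum_{y:\,xy\in D}|y\rangle|F\rangle+\sqrt{\frac dN}\sum_{y\ne x\text{ fresh}}|y\rangle|F+xy\rangle+\sqrt\nu\,\Lambda_x(F)\,|s\rangle|F\rangle, \tag{6}$$
where $\Lambda_x(F)$ indicates that the component of $x$ is unmarked and does not contain $s$. Build $\hat H$ from $\hat B_x$ as $H$ was built from $B_x$.

Let $\varphi(i)=(1_{i\ne0}-\alpha)/\sqrt{\alpha(1-\alpha)}$. The two experiments are related by the map
$$V|F\rangle=\psi_F|D\rangle,\qquad \psi_F(\chi)=\prod_{xy\in D}\sqrt{W(\chi_x,\chi_y)}\ \prod_{Y\in\mathcal M}\varphi(\chi_Y).$$
Here $\chi_Y$ is the colour of any vertex of $Y$. The choice is immaterial, because $W$ vanishes between the core and the decoys.

For a forest $D$, weighting the law of the colours by $\prod_{xy\in D}W(\chi_x,\chi_y)$ gives a probability measure $\mu_D$. Under $\mu_D$ the components are independent, and colours propagate along each tree according to $\Theta$. Outside the component of $s$, every vertex has marginal $\mu$. Since $\varphi$ has mean $0$ and variance $1$ under $\mu$, the map $V$ is an isometry.

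**Lemma 7.** *Let $\Pi_S$ project onto forests with at most $S\ge1$ edges. Then*
$$\|(HV-V\hat H)\Pi_S\|=O\big(\sqrt{S\bar p}+\sqrt N\,\bar p+\sqrt{\nu\alpha}+1/N\big).$$

### C. Proof of Theorem 3

Suppose the algorithm makes at most $\tau/\theta$ calls, where $\tau=1/(\nu d^2)$. It then consists of fixed unitaries and controlled evolutions under $\pm H$, of total duration at most $\tau$. We show that $\Pr[\mathsf E]=o(1)$. This proves the theorem, since
$$\frac\tau\theta=\frac1{2d^2\sqrt{\nu\delta}}=\min\Big\{\frac{N^{1/8}}{2d^2\sqrt\delta},\ \frac1{4d^3\delta}\Big\}.$$

*The initial state.* Start the ideal experiment in the uniform superposition $\xi_0$ of the states
$$|x_1,\dots,x_k\rangle\,\big|(\emptyset,\{\{x_1\},\dots,\{x_k\}\})\big\rangle,$$
over distinct $x_i\ne s$. In $V\xi_0$, the tuple $(x_i)$ has amplitude $(1+o(1))\prod_i\big(\varphi(\chi_{x_i})/\sqrt N\big)$. On the instances of Lemma 6, this vector has inner product $1+o(1)$ with $|\pi\rangle^{\otimes k}$. On the other instances we supply an arbitrary input, and they contribute $o(1)$ by Cauchy–Schwarz. So the real initial state is within $o(1)$ of $V\xi_0$.

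*The forest stays small.* The only part of $\hat H$ that changes $|D|$ is $\mathsf C-\mathsf C^\dagger$, where $\mathsf C$ comes from the middle term of (6). The pair $(y,F+xy)$ determines $F$, so $\|\mathsf C\|\le\sqrt d$. The Hermitian part of $2^{|D|}\hat H2^{-|D|}$ is $\frac34(\mathsf C+\mathsf C^\dagger)$. Hence the ideal state $\xi$ always satisfies $\|2^{|D|}\xi\|\le e^{3\sqrt d\,\tau/2}$. Taking $S=\lceil3\sqrt d\,\tau+10\log_2N\rceil$, we get
$$\|(I-\Pi_S)\xi\|\le N^{-10},\qquad \nu S=o(1).$$

*The experiments stay close.* Since $S\le1/\nu\le N^{1/4}$, the bound in Lemma 7 is $O(d\nu)$. Also $\|H\|,\|\hat H\|=O(\sqrt N)$. By Duhamel's formula, the real final state differs from $V\xi$ by at most
$$o(1)+\tau\cdot O(d\nu+N^{-9})=o(1).$$

*The ideal experiment fails.* Fix the outputs and a marked forest $F$ with at most $S$ edges. Consider the colours under the probability density $\psi_F^2$. If some output lies in an unmarked component without $s$, it is in the core with probability $\alpha$. Otherwise, some output shares a component with $s$, or two outputs share one of the $k$ marked components. Then $\mathsf E$ requires a colour change along a path with at most $S$ edges, which has probability at most $\nu S$. So $\|1_{\mathsf E}\psi_F\|^2\le\alpha+\nu S$.

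To pass to superpositions, group the marked forests according to which outputs lie in marked components. There are at most $2^{k+1}$ groups. Within a group the vectors $1_{\mathsf E}\psi_F|D\rangle$ are orthogonal. Indeed, two of them with the same $D$ differ in the mark of a component that contains no output, and $\varphi$ has mean zero there. Therefore
$$\|1_{\mathsf E}V\Pi_S\|^2\le2^{k+1}(\alpha+\nu S)=o(1),$$
and $\Pr[\mathsf E]=o(1)$. ∎

## VI. DISCUSSION

At constant accuracy, one more independent sample from a reversible chain has worst-case cost $\min\{1/\delta,N^{1/8}/\sqrt\delta\}$, up to logarithmic factors. The resulting protocol carries only $O(\log N)$ classical states between time-steps. It needs neither an easy first chain nor any relation between neighbouring gaps.

The protocols of [3, 6] retain some advantages. They return coherent encodings, use little workspace, and need no bound on $\min_x\pi_x$. They also depend only logarithmically on the accuracy, which we match in Theorem 1 but not in Theorem 2. Our simulation holds a whole trajectory in quantum memory, and we make no claim about its gate count.

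Two questions remain. For a single chain without samples, Theorems 1 and 3 place the optimal exponent of $N$ between $1/8$ and $1/4$. For sequences, Theorem 3 covers time-steps that start from a bounded number of classical or coherent samples and query the current chain. It does not exclude further savings from a large memory maintained over many time-steps.

## VII. APPENDIX

### Proof of Lemma 1

By (2), the hold amplitude is $(1-u)/(1+u)$, which gives $\sigma$. Put $h=g_\lambda(x,\cdot)$, so that
$$\Gamma_\lambda|x\rangle=\sqrt{\pi_x}\sum_y\sqrt{\pi_y}\,h(y)|y\rangle,\qquad (\lambda+L)h=1_x/\pi_x .$$
Condition on the move being effective. It then stops at $y$ with probability $\gamma\pi_yh(y)^2/(2h(x))$. It goes to $y$ with probability
$$Q(y)=\frac{\pi_y}{h(x)}\Big[\frac12\sum_zP(y,z)\big(h(y)-h(z)\big)^2+\Big(\lambda-\frac\gamma2\Big)h(y)^2\Big].$$
The first term in the bracket equals $(hLh-\frac12L(h^2))(y)$. Hence
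$$Q(y)=1_{y=x}-\frac{\pi_y}{2h(x)}\big((\gamma+L)h^2\big)(y).$$
Multiplying by $g(y,z)$ and summing over $y$ gives $g(x,z)-h(z)^2/(2h(x))$. Both identities follow. ∎

### Proof of Lemma 2

Let $\mathcal H_t=\mathcal R^{\otimes t}$. Each basis vector is a record of outcomes. It determines the current position, and it is *live* if it contains no stop. Let $\iota:\mathcal H_{t-1}\to\mathcal H_t$ append $|\mathrm{hold}\rangle$. Let $C_t$ be the direct sum of the maps $C_{|x\rangle,\lambda_t,\kappa_t}$ over the live records of length $t-1$, where $x$ is the position of the record. It maps into $\mathcal H_t$. The outcomes are obtained by measuring $\xi_T$, where
$$\xi_0=1,\qquad \xi_t=(I-2\Pi_{C_t})\,\iota\xi_{t-1}. \tag{7}$$

We encode (7) in one well-conditioned linear system. The unknown is $\mathbf z=(\xi_0,(\xi_t,\zeta_t,v_t)_{t\le T},w)$, with $\xi_t,\zeta_t\in\mathcal H_t$, $v_t$ in the domain of $C_t$, and $w\in\mathcal H_T$. Define $\mathsf A\mathbf z=\mathbf r=(\xi_0,\mathbf r')$, where $\mathbf r'$ has the components
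$$\begin{aligned}a_t&=\xi_t+\iota\xi_{t-1}-\beta_t^{-1/2}\zeta_t, & c_t&=C_t^\dagger\zeta_t,\\ b_t&=\beta_t^{-1/2}(\xi_t-\iota\xi_{t-1})-C_tv_t, & e&=n^{-1/2}w-\xi_T .\end{aligned}$$
The matrix $\mathsf A$ is square. It is the sum of a known matrix of norm $O(1)$ and of $I\otimes\nabla$ and $I\otimes\nabla^\dagger$, each composed with known contractions. So it has a block-encoding with cost and normalization $O(1)$.

We claim that $\|\mathbf z\|=O(n)\|\mathbf r\|$ for every $\mathbf z$. Let $\Lambda$ be either the identity on $\mathcal H_t$ or the projector onto records that are live after $t-1$ moves. In both cases $\Lambda C_t=C_t$. With $\Delta_t=\xi_t-\iota\xi_{t-1}$,
$$\begin{aligned}\|\Lambda\xi_t\|^2-\|\Lambda\iota\xi_{t-1}\|^2&=\mathrm{Re}\langle\Lambda\Delta_t,\ a_t+\beta_t^{-1/2}\zeta_t\rangle\\&=\mathrm{Re}\big[\langle\Lambda\Delta_t,a_t\rangle+\langle v_t,c_t\rangle+\langle\Lambda b_t,\zeta_t\rangle\big].\end{aligned}$$
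Let $S_t$ project onto records whose first stop is at move $t$. Sum the identity over $t$. For the first choice of $\Lambda$, it telescopes to $\|\xi_t\|^2-|\xi_0|^2$. For the second, the full sum is at least $\sum_t\|S_t\xi_t\|^2-|\xi_0|^2$. By Cauchy–Schwarz,
$$X^2:=\max\Big\{\max_t\|\xi_t\|^2,\ \sum_t\|S_t\xi_t\|^2\Big\}\le3\|\mathbf z\|\|\mathbf r\|. \tag{8}$$

The equations for $a_t$ and $e$ give
$$\|\zeta_t\|^2\le\beta_t(8X^2+2\|a_t\|^2),\qquad \|w\|^2\le2n(X^2+\|e\|^2).$$
For a move that is not global, use $C_t^\dagger C_t\ge\lambda_t=\beta_t^{-2}$ in the equation for $b_t$ to get
$$\|v_t\|^2\le8\beta_tX^2+2\|b_t\|^2/\gamma .$$
For a global move, apply $S_t$ to that equation. Since $S_t\iota=0$ and $\|S_tC_tv_t\|^2=\gamma\|v_t\|^2/2$,
$$\|v_t\|^2\le\frac4{\gamma\beta}\|S_t\xi_t\|^2+\frac4\gamma\|b_t\|^2 .$$
Adding these bounds, and using $T\le n$ and $1/\gamma\le n^2$, we find
$$\|\mathbf z\|^2\le O(n)X^2+O(n^2)\|\mathbf r'\|^2. \tag{9}$$
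Together, (8) and (9) prove the claim. Thus $\|\mathsf A^{-1}\|=O(n)$.

Now take $\mathbf r=(1,0)$. Then $\xi_t-\iota\xi_{t-1}$ lies in the range of $C_t$, and $\xi_t+\iota\xi_{t-1}$ is orthogonal to that range. This is exactly (7). Hence $X=1$, and (9) gives $\|\mathbf z\|^2=O(n)$, while $w=\sqrt n\,\xi_T$. Prepare $\mathbf z$ by (S2) and measure whether it lies in the block $w$. This yields $\xi_T$ with constant probability, and we repeat on failure. ∎

### Two drift estimates

Suppose that the slots are filled independently, that a slot has scale $\lambda$ with probability $p_\lambda$, and that $\kappa$ is uniform. The positions $X_1,X_2,\dots$ then form a Markov chain. Write $\mathcal D\Phi(x)=\Phi(x)-\mathbb E_x\Phi(X_2)$. A matched $\kappa$ is drawn with probability at least $1/J$, so Lemma 1 gives
$$\mathcal D[g(\cdot,z)](x)\ge\frac4{9J}\sum_\lambda p_\lambda\frac{g_\lambda(x,z)^2}{g_\lambda(x,x)}. \tag{10}$$

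Next, let $\Phi\ge0$ satisfy $\mathcal D\Phi\ge0$, and let $\psi$ be increasing and concave with $\psi(0)=0$. The tangent-line inequality gives $\mathcal D[\psi\circ\Phi]\ge\psi'(\Phi)\,\mathcal D\Phi$. Telescoping,
$$\mathbb E_x\sum_j\psi'(\Phi(X_j))\,\mathcal D\Phi(X_j)\le\psi(\Phi(x)). \tag{11}$$

We will use the functions $\Phi_z=g(\cdot,z)/g(z,z)$. They lie in $[0,1]$ by the maximum principle. By (10) and the identity $\Phi_z(x)=\rho(x,z)\sqrt{r(x)/r(z)}$,
$$\mathcal D\Phi_z(x)\ge\frac{4p_\gamma}{9J}\rho(x,z)^2,\qquad\text{and}\qquad \Phi_z(x)\le\sqrt2\,\rho(x,z)\ \text{ if }x,z\text{ share a level.} \tag{12}$$

### Proof of Lemma 4

Here $p_\gamma=1$. Fix a level $Z$ and let $\Phi=\sum_{z\in Z}\Phi_z$. For $x\in Z$, the sum $\sum_{z\in Z}\rho(x,z)^2$ is at least $1$, from the term $z=x$. It is also at least $\Phi(x)^2/(2|Z|)$, by (12) and Cauchy–Schwarz. Averaging these bounds with weights $1/3$ and $2/3$,
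$$\mathcal D\Phi(x)\ge\frac4{27J}\Big(1+\frac{\Phi(x)^2}{|Z|}\Big)\qquad(x\in Z).$$
Apply (11) with $\psi(v)=\sqrt{|Z|}\arctan(v/\sqrt{|Z|})\le1.6\sqrt{|Z|}$. Every move from $Z$ contributes at least $4/(27J)$ to the left side. So the expected number of such moves is at most $11J\sqrt{|Z|}$. Finally, $\sum_Z\sqrt{|Z|}\le\sqrt{mN}$. ∎

### Proof of Lemma 5

Put $w_j=\sqrt{\kappa_j\Gamma(X_j,X_j)}$ if slot $j$ has an effective global move, and $w_j=0$ otherwise. Then
$$\omega(\phi)=\frac{\sum_jw_j\,r(X_j)^{-1/2}}{\sqrt{\mathcal E}},\qquad \mathcal E=\langle\phi|\Gamma|\phi\rangle=\sum_{i,j}w_iw_j\,\rho(X_i,X_j), \tag{13}$$
where the sums run over nonzero weights. Since $\sigma=4u/(1+u)^2$, conditionally on the past we have $\mathbb Ew_j\le2q$ and $\mathbb Ew_j^2\le4q$.

*Step 1: the seeds are nearly uncorrelated.* Condition on the history through slot $i$, and let $z=X_i$ lie in the level $Z$. Apply (11) to the later slots, with $\Phi=\Phi_z$ and $\psi(v)=\ln(1+Kv)$. Note that $\psi(1)\le J$. For $y\in Z$, writing $\rho=\rho(y,z)$, the bounds (12) give
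$$\psi'(\Phi_z(y))\,\mathcal D\Phi_z(y)\ge\frac{4q}{9J}\cdot\frac{\rho^2}{\sqrt2\rho+1/K}\ge\frac q{4J}\Big(\rho-\frac1K\Big).$$
Therefore
$$q\,\mathbb E\sum_{i<j\le T}\rho(X_j,z)\,1_{X_j\in Z}\le4J^2+qT/K=O(J^2).$$
Split $\phi$ into its parts $\phi_Z$ on the levels. Since $\Gamma$ is positive definite, $\mathcal E\le m\sum_Z\langle\phi_Z|\Gamma|\phi_Z\rangle$. The diagonal terms of this sum have total expectation at most $4qT$. By the last display, the other terms have total expectation $O(qTJ^2)$. Thus
$$\mathbb E\,\mathcal E=O(mJ^2K). \tag{14}$$

*Step 2: the seeds have small resistance.* Let $\Phi(y)=\sum_zg(y,z)\sqrt{\pi_z}=\hat f(y)/\gamma$. Fix $y$, and put
$$\mu_\lambda(z)=\lambda g_\lambda(y,z)\pi_z,\qquad e_\lambda=\sum_z\mu_\lambda(z)g_\lambda(y,z)=\frac{\lambda\langle y|\Gamma_\lambda^2|y\rangle}{\pi_y}.$$
Since $\mu_\lambda$ is a probability distribution, $\sqrt{\mu_\lambda}\ge\mu_\lambda$. With Jensen's inequality this gives
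$$\sqrt\lambda\sum_z\sqrt{\pi_z}\,g_\lambda(y,z)^2=\sum_z\sqrt{\mu_\lambda(z)}\,g_\lambda(y,z)^{3/2}\ge e_\lambda^{3/2}.$$
For each eigenvalue $v\in[0,2]$ of $\mathcal L$, some $\lambda\in\Sigma$ lies in $[(\gamma+v)/3,\gamma+v]$. It satisfies $\lambda/(\lambda+v)^2\ge3/(16(\gamma+v))$. By the spectral theorem, $\sum_\lambda e_\lambda\ge\frac3{16}g(y,y)$.

Now use (10), together with $p_\lambda\ge\sqrt\lambda/8$, $g_\lambda(y,y)\le g(y,y)$ and Hölder's inequality:
$$\mathcal D\Phi(y)\ge\frac{\sum_\lambda e_\lambda^{3/2}}{18J\,g(y,y)}=\Omega\big(J^{-3/2}\sqrt{g(y,y)}\big).$$
By (11) with $\psi(v)=v$, we obtain $\mathbb E\sum_j\sqrt{r(X_j)}=O(J^{3/2}\hat f(x)/\sqrt\gamma)$.

Let $\mathcal J$ be the set of slots with an effective global move and matched $\kappa$, and let $Q=\sum_{j\in\mathcal J}\sqrt{r(X_j)}$. A slot is global with probability $q$, independently of the position. Hence
$$\mathbb E\,Q=O\big(J^{3/2}\sqrt K\,\hat f(x)\big). \tag{15}$$

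*Step 3: conclusion.* Until the process stops, each slot belongs to $\mathcal J$ with conditional probability at least $8q/(9J)$. By comparison with a binomial variable, the probability that there is no stop and $|\mathcal J|<K/(2J)$ is at most $e^{-K/(16J)}$. By (14), $\mathcal E=O(mJ^2K/a)$ except with probability $a$.

Suppose there is no stop and neither exception occurs. Then (13) and Cauchy–Schwarz give
$$\omega(\phi)\ge\frac{|\mathcal J|^2}{Q\sqrt{2\mathcal E}}=\Omega\Big(\frac{K^{3/2}\sqrt{a/m}}{J^3Q}\Big).$$
So $\omega(\phi)<\omega_0$ forces $Q=\Omega\big(K^{3/2}\sqrt{a/m}/(J^3\omega_0)\big)$. Markov's inequality and (15) complete the proof. ∎

### Proof of Lemma 6

By Chernoff bounds, with probability $1-o(1)$ the colour classes have the stated sizes and all degrees are at most $2d$. Then $\theta^2\|B_x\|^2=O(1/d)$, so $\sigma_x=1-o(1)$ uniformly.

The rates $\langle y|B_x\rangle^2$ are reversible for the weights $\varpi_x=1$ on the core and $\varpi_x=N^{-3}$ on the decoys. Hence $P$ is reversible for $\pi_x\propto\varpi_x/\sigma_x$. This gives the claims about $\pi$.

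For the gap, condition on the colours and let $\bar L$ be the expected graph Laplacian of the core. Its eigenvalues are at least $d/4$ on vectors that sum to zero on every colour class. They are at least $d\nu/2$ on vectors that are constant on every class and have total sum zero. So, for core states $x,y$,
$$(\langle x|-\langle y|)\,\bar L^{+}\,(|x\rangle-|y\rangle)\le\frac8d+O\Big(\frac1{\alpha N\,d\nu}\Big)\le\frac9d .$$

The matrix Chernoff bound [20] states the following. If independent positive semidefinite matrices of dimension at most $N$ have norms at most $a$, and their sum has mean $I$, then the sum is at least $I/2$ except with probability $Ne^{-1/(8a)}$. Apply this to the edge Laplacians conjugated by $(\bar L^{+})^{1/2}$. For large $d_0$, the Laplacian of the core is at least $\bar L/2$ with probability $1-o(1)$. Its gap is then at least $\nu$.

Let $h$ be any function, and $\bar h$ its mean on the core. Then
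$$\sum_x\varpi_x(h_x-\bar h)^2\le2\sum_{\rm core}(h_x-\bar h)^2+2N^{-3}\sum_{\rm decoys}(h_x-h_s)^2\le\frac2\nu\sum_{\{x,y\}}\varpi_x\langle y|B_x\rangle^2(h_x-h_y)^2 .$$
Since $\sigma_x\ge1/2$, the gap of $P$ is at least $\theta^2\nu/4=\delta$. ∎

### Proof of Lemma 7

It suffices to fix $x$ and bound $B_xV-V\hat B_x$ and $B_x^\dagger V-V\hat B_x^\dagger$ on forests with at most $S$ edges. Let $a_e=|0\rangle\langle1|$ act on the qubit of $e$. Then
$$A_e=a_e^\dagger a_e+\sqrt{p_e}\,a_e^\dagger+\sqrt{p_e}\,a_e+E_e,\qquad\|E_e\|\le2\bar p .$$
We insert this into (5) and treat the terms in turn.

*Exact and negligible terms.* The term $\sum_y|y\rangle a_{xy}^\dagger a_{xy}$ agrees exactly with the first term of (6), and so do their adjoints. The remainders $E_{xy}$ contribute at most $2\sqrt N\bar p$. The last term of (5) contributes at most $1/N$. The operator $G=\sum_y|y\rangle\sqrt{p_{xy}}\,a_{xy}$ satisfies $G^\dagger G\le\bar p\,|D|$ and lowers $|D|$ by one. So $G$ and $G^\dagger$ contribute at most $\sqrt{(S+1)\bar p}$.

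*Creating an edge.* Consider $\sum_y|y\rangle\sqrt{p_{xy}}\,a_{xy}^\dagger$. For fresh $y$, its action on $V|F\rangle$ is exactly that of the middle term of (6). Let $\Pi^y$ project onto forests in which $y$ is not fresh. On a vector $\xi$, the squared error is at most
$$\bar p\sum_y\|\Pi^y\xi\|^2\le\bar p\,(2S+k+1)\|\xi\|^2 .$$

*Removing an edge.* The adjoint term sends $|y\rangle V|F\rangle$ to $\sqrt{p_{xy}}\,a_{xy}V|F\rangle$. Both it and its ideal counterpart vanish unless $xy\in D$. We split the remaining pairs $(y,F)$ into two types.

In the first type, $y=s$ or $y$ has degree at least two. The ideal operator gives zero. For each resulting edge set, at most $2S+1$ values of $y$ contribute, since $y$ is still equal to $s$ or non-isolated. By Cauchy–Schwarz, the real operator has norm at most $\sqrt{(2S+1)\bar p}$ on this type.

In the second type, $F=F'+xy$ for a unique $F'=(D',\mathcal M')$ in which $y$ is fresh. The ideal operator gives $\sqrt{d/N}\,|F'\rangle$, so the error vector is
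$$\sqrt{d/N}\,\big(W(\chi_x,\chi_y)-1\big)\,\psi_{F'}|D'\rangle .$$
As a function of $\chi_y$, the kernel $W$ has mean $1$ and is at most $b/\alpha$. Hence this vector has squared norm at most $\bar p$.

Consider a component of $D'$ not containing $x$. The function $(W-1)\prod_{Y\in\mathcal M'}\varphi(\chi_Y)$ depends on its colours only if it belongs to $\mathcal M'\cup\{\{y\}\}$. In that case the function has conditional mean zero in those colours under $\mu_{D'}$. So two error vectors are orthogonal unless they have the same $D'$, and their sets $\mathcal M'\cup\{\{y\}\}$ agree outside the component of $x$. Both sets have $k+1$ elements, so they must then coincide. The Gram matrix therefore has blocks of size at most $k+1$, and the error has norm at most $\sqrt{(k+1)\bar p}$.

*The transition from a decoy to $s$.* In both directions, the error is $\sqrt\nu$ times the operator
$$|F\rangle\mapsto\big(1_{\chi_x=0}-\Lambda_x(F)\big)\psi_F|D\rangle .$$
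This vector vanishes if $x$ is in the component of $s$. Otherwise its squared norm is $\alpha$ if the component of $x$ is unmarked, and $(1-\alpha)\varphi(0)^2=\alpha$ if it is marked. Two different sets of $k$ marks on the same forest differ at a component not containing $x$, so these vectors are orthogonal. The error is at most $\sqrt{\nu\alpha}$.

Adding the contributions proves the lemma. ∎

---

[1] Szegedy, M. Quantum speed-up of Markov chain based algorithms. *FOCS*, 32–41 (2004).

[2] Richter, P. C. Quantum speedup of classical mixing processes. *Phys. Rev. A* **76**, 042306 (2007).

[3] Dunjko, V. and Briegel, H. J. Sequential quantum mixing for slowly evolving sequences of Markov chains. Early version of arXiv:1503.01334 (2015).

[4] Somma, R. D., Boixo, S., Barnum, H. and Knill, E. Quantum simulations of classical annealing processes. *Phys. Rev. Lett.* **101**, 130504 (2008).

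[5] Wocjan, P. and Abeyesinghe, A. Speedup via quantum sampling. *Phys. Rev. A* **78**, 042336 (2008).

[6] Orsucci, D., Briegel, H. J. and Dunjko, V. Faster quantum mixing for slowly evolving sequences of Markov chains. *Quantum* **2**, 105 (2018).

[7] Li, X. and Shang, Y. Faster quantum mixing of Markov chains in non-regular graph with fewer qubits. arXiv:2205.06099 (2022).

[8] Apers, S. Quantum walk sampling by growing seed sets. arXiv:1904.11446 (2019).

[9] Apers, S. and Piddock, S. Elfs, trees and quantum walks. arXiv:2211.16379 (2022).

[10] Belovs, A. Quantum walks and electric networks. arXiv:1302.3143 (2013).

[11] Piddock, S. Quantum walk search algorithms and effective resistance. arXiv:1912.04196 (2019).

[12] Apers, S., Roland, J. and Zhang, Y. Elfs, transducers and quantum walks. arXiv:2605.30013 (2026).

[13] Zhandry, M. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO* (2019).

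[14] Hamoudi, Y. and Magniez, F. Quantum time-space tradeoff for finding multiple collision pairs. *TQC* (2021).

[15] Ambainis, A., Childs, A. M. and Liu, Y.-K. Quantum property testing for bounded-degree graphs. arXiv:1012.3174 (2010).

[16] Kayal, C., Sen, S. and Szabó, D. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752 (2026).

[17] Gilyén, A., Su, Y., Low, G. H. and Wiebe, N. Quantum singular value transformation and beyond. *STOC* (2019).

[18] Costa, P. C. S., An, D., Sanders, Y. R., Su, Y., Babbush, R. and Berry, D. W. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. *PRX Quantum* **3**, 040303 (2022).

[19] Brassard, G., Høyer, P., Mosca, M. and Tapp, A. Quantum amplitude amplification and estimation. *Contemp. Math.* **305**, 53–74 (2002).

[20] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434 (2012).
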